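\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Port-Hamiltonian Neural Networks:\\
Approximation over Exponentially Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with damping and noise of strength $\gamma$ exchanges energy over
times of order $1/\gamma$. A learned drift with error $\eps$ can be wrong about
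this exchange as soon as $\gamma\le\eps$. We prove that stochastic
port-Hamiltonian neural networks with exact interconnection matrix are
exponentially more tolerant. The target has an integrable Hamiltonian, convex
in the actions, and arbitrary smooth dissipation, ports and noise. Every model
with error $\eps$ in an analytic or Gevrey norm reproduces the law of the
actions and all terms of the energy balance up to time $T/\gamma$, for all
$\gamma\ge\exp(-\eps^{-a})$. With one or two degrees of freedom this holds for
all $\gamma>0$. With three or more, a Gevrey example shows that the exponential
horizon is optimal apart from the value of $a$. If the interconnection matrix
is learned as well, the horizon can fall back to $1/\eps$. The result is a
Nekhoroshev theorem for open systems, whose actions are not stable but follow
the averaged dynamics.
\end{abstract}

\section{Introduction}
A learned model of a physical system is usually simulated for much longer than
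the time step on which it was trained. The main argument for building
Hamiltonian structure into a neural network is that such rollouts stay
reliable. For closed systems, classical perturbation theory supports this
argument. Here we ask how far it extends to systems that dissipate energy,
receive inputs and are driven by noise.

\subsection{Learning Weakly Damped Physics Under Uncertainty}
Long horizons matter most for resonators, rotors and other lightly damped
devices. Their conservative forces have order one. Their damping and noise
variance have a small order $\gamma$, and the quantities of interest change over
times of order $1/\gamma$. The error $\eps$ of a fitted conservative force may
then exceed the entire damping force by many orders of magnitude. The question
is whether the model can still predict how the device rings down, heats up and
responds to its ports.

\subsection{Structure-Preserving Machine Learning}
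Hamiltonian neural networks were introduced in \cite{GDY}, and Chen, Matsubara
and Yaguchi \cite{CMY} applied KAM theory to them in the absence of noise and
damping. Di Persio, Ehrhardt and Outaleb \cite{DEO} introduced
\textit{stochastic port-Hamiltonian neural networks} (SPH-NNs) for the
\textit{stochastic port-Hamiltonian systems} (SPHS) of \cite{CDM}. In their
experiments the interconnection matrix $J$ is fixed, and long rollouts are much
better than those of a multilayer perceptron.

Their approximation theorem does not explain this advantage. It gives a
Gronwall bound of the form $\eps e^{Ct^2}$ at time $t$, which holds for
unstructured models too. Other approximation theorems for neural SDEs and
forced Hamiltonian systems \cite{KPT,BT} also concern fixed horizons.

\subsection{Related Work on Stochastic Dynamics}
The averaging principle describes weak deterministic or random perturbations of
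an integrable system \cite{AKN,Kh,FW}. Hamiltonian perturbations of size
$\eps=O(\gamma)$ drop out of the averaged equations for the actions
\cite{HKP}. For a fixed fast flow, the limit $\gamma\to0$ is governed by its
first integrals \cite{BHN,BvR}. These results do not compare two flows at
distance $\eps\gg\gamma$.

Nekhoroshev's theorem \cite{Ne,Po93,MS} treats $\gamma=0$. It says that the
actions move by at most a power of $\eps$ during an exponentially long time;
see \cite{LL} for a recent ensemble version. It cannot simply be combined with
averaging. The ports keep moving the state from one orbit to another and
through the resonances, so the errors allowed on each orbit could add up.
Resonances are indeed known to enhance transport by noise \cite{Te}.

The closest earlier work known to us is that of De Roeck and Huveneers
\cite{DH}. They bound the equilibrium conductivity of weakly coupled rotor
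chains by any power of the coupling, also in the presence of a polynomially
weak noise. We use their idea of smooth cutoffs adapted to the resonances,
which Bambusi and Langella \cite{BL} turned into a global normal form. Our
geometry of resonances is Nekhoroshev's, and our probabilistic estimate rests on
the forward--backward decomposition of Lyons and Zheng \cite{LZ}.

\subsection{Present Work}
We show that averaging survives Hamiltonian errors exponentially larger than
the forces being averaged. The proof has two parts. First, each action of the
target is close to a function that the learned Hamiltonian flow conserves up to
an exponentially small error. This function is flat across the resonances. It
is therefore close to the action in the Sobolev space $H^1$, but not in $C^1$
or $C^2$, and its It\^o correction is large. Second, time reversal cancels the
It\^o correction, so closeness in $H^1$ is enough.

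\subsection{Contributions}
First, Theorem~\ref{thm:main} gives an error bound over exponentially long
horizons for any number $d$ of degrees of freedom. The noise may be degenerate
or absent. Neither stationarity nor a fluctuation--dissipation relation is
assumed.

Second, for $d\le2$ the same bound holds with no restriction on $\gamma$.

Third, we show what cannot be improved. For $d\ge3$ and Gevrey errors the
horizon is at most exponential (Theorem~\ref{thm:sharp}). Skew symmetry of a
learned $J$ does not give the gain (Proposition~\ref{prop:J}).

\subsection{Organization of the Paper}
Section~\ref{sec:back} fixes the setting and proves the probabilistic lemmas.
Section~\ref{sec:nn} constructs the approximate actions of a learned
Hamiltonian. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:main}
proves the main theorems. Sections~\ref{sec:disc} and~\ref{sec:conc} contain
limitations and conclusions.

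\section{Theoretical Background}\label{sec:back}

\subsection{Stochastic Port-Hamiltonian Systems with Weak Ports}
The state is $x=(q,p)$, with $p\in\R^d$ and $q\in\R^d$ or
$q\in\T^d=(\R/2\pi\mathbb Z)^d$. Let $J$ be the canonical symplectic matrix.
Consider an SPHS with dissipation $\gamma R$, input matrix $\gamma g$ and
diffusion $\sqrt\gamma\,\sigma$, where $0<\gamma\le1$. In the slow time
$\tau=\gamma t$ it reads
\begin{equation}\label{eq:sphs}
dX_\tau=\bigl(\gamma^{-1}J\nabla H-R\nabla H+gu_\tau\bigr)(X_\tau)\,d\tau
+\sigma(X_\tau)\,dW_\tau,\qquad y=g^\top\nabla H .
\end{equation}
The coefficients $R\succeq0$, $g$, $\sigma$ are smooth, and $u$ is a
deterministic Lipschitz function on a fixed interval $[0,T]$. The physical
horizon is $T/\gamma$.

Let $\D\Subset\D'\Subset\D''$ be bounded open subsets of $\R^d$. Throughout we
assume the following.
\begin{enumerate}
\item[(A1)] There are real analytic action--angle coordinates $(\varphi,I)$,
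defined near $\T^d\times\overline{\D''}$, in which $H=h(I)$ is real analytic.
The frequency $\omega=\nabla h$ does not vanish. If $d\ge2$, then $\nabla^2h$
is positive definite.
\item[(A2)] The initial state is independent of $W$ and has a bounded density
on $\mathcal K=\T^d\times\overline\D$.
\end{enumerate}
We compute in these coordinates, with
$\{f,H\}=\partial_\varphi f\cdot\partial_IH-\partial_If\cdot\partial_\varphi H$.
The average of $f$ over $\varphi$ is $\bar f$.

\subsection{Energy Principles and Rollout Error}
By It\^o's formula, $H(X_\tau)-H(X_0)$ equals a local martingale plus
\begin{equation}\label{eq:balance}
\int_0^\tau\Bigl(u^\top y-\nabla H^\top R\nabla H
+\tfrac12\Tr(\sigma\sigma^\top\nabla^2H)\Bigr)\,d\tau' .
\end{equation}
The weak passivity bounds of \cite{DEO} follow from this identity. For
$d\ge2$, however, the integrand depends on how the energy is shared among the
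modes. To predict the energy one must therefore predict the actions.

Fix $s\ge1$ and $r_0>0$, and define the Gevrey norm
\[
|f|_s=\sup_\alpha\frac{r_0^{|\alpha|}}{(\alpha!)^s}
\sup_{\T^d\times\D''}|\partial^\alpha f| .
\]
The case $s=1$ is an analytic norm.

\begin{defn}
An \textit{$\eps$-accurate model} is a system \eqref{eq:sphs} with the same
$J,g,u,\gamma$ and initial law, and with smooth coefficients
$\hat H,\hat R,\hat\sigma$ such that
\[
|\hat H-H|_s+\|\hat R-R\|_{C^2}+\|\hat\sigma-\sigma\|_{C^2}\le\eps
\quad\text{on }\T^d\times\D'' .
\]
If $\hat X$ is its solution, its \textit{rollout error} is
\[
\Err_\gamma=\inf\Bigl(\E\sup_{\tau\le T\wedge\tau_{\mathcal K}}
|I(X_\tau)-I(\hat X_\tau)|^2\Bigr)^{1/2}.
\]
Here $\tau_{\mathcal K}$ is the first time that either process leaves
$\mathcal K$, and the infimum is over couplings of the two path laws with
$X_0=\hat X_0$.
\end{defn}

The angles are left out because a frequency error $\eps$ already spoils them
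at time $1/\eps$. Since the effect of the noise depends on the angles, we also
do not require the two processes to share their Brownian motion.

The constants $C,c>0$ below may depend on all the fixed data. They never depend
on $\eps$, $\gamma$ or the model. We take $\eps$ small and write
$\|Y\|_*=(\E\sup_{\tau\le T}|Y_\tau|^2)^{1/2}$.

\subsection{The Forward--Backward Lemma}
Write the model in action--angle coordinates. Multiply $\hat H-H$, the slow
drift and the diffusion matrix by a fixed cutoff in $I$, of Gevrey class $2$,
equal to $1$ near $\overline\D$ and supported in $\D'$. Do the same for the
target. This changes nothing before the exit from $\mathcal K$, and the
processes now stay in $\mathcal M=\T^d\times\D'$. We keep the same notation,
and take function norms on $\mathcal M$. The generator of $\hat X$ is
\[
\gamma^{-1}B+\hat{\mathcal L}_\tau,\qquad Bf=\{f,\hat H\},\qquad
\hat{\mathcal L}_\tau=S+c_\tau\cdot\nabla,\qquad
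Sf=\tfrac12\dv(\hat\sigma\hat\sigma^\top\nabla f).
\]
Here $\hat\sigma$, $c_\tau$ and $\dv c_\tau$ are bounded by $C$. The
coefficients of $\hat{\mathcal L}_\tau$ differ by $O(\eps)$ from those of the
slow generator $\mathcal L_\tau$ of the target. The target is itself an
$\eps$-accurate model, so the lemmas below apply to it too.

\begin{lem}\label{lem:fb}
For all $\gamma\in(0,1]$ and $\tau\le T$, the variable $\hat X_\tau$ has a
density $\hat p_\tau\le C$. For every Lipschitz function $w$,
\begin{equation}\label{eq:fb}
\Bigl\|\frac1\gamma\int_0^\cdot Bw(\hat X_\tau)\,d\tau\Bigr\|_*
\le C\bigl(\|w\|_\infty+\|\nabla w\|_{L^2}\bigr).
\end{equation}
If the initial density is smooth, then also
$\int_0^T\|\hat\sigma^\top\nabla\hat p_\tau\|_{L^2}^2\,d\tau\le C$.
\end{lem}

\begin{proof}
For the first two claims we may assume by (A2) that $\hat X_0$ is uniform on
$\mathcal M$. Put $A_\tau=\gamma^{-1}B+c_\tau\cdot\nabla$. Since $B$ is
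divergence free, the adjoint of $S+A_\tau$ is $S-A_\tau-\dv c_\tau$. There are
no boundary terms, because $I$ is frozen near $\partial\D'$. The Feynman--Kac
formula gives $\hat p_\tau\le C$.

Let $Y$ be the diffusion with generator $S-A_{T-\tau}$ and uniform initial law.
Apply the same formula to finite-dimensional distributions. It shows that the
law of $(\hat X_{T-\tau})_{\tau\le T}$ has the density
\[
\exp\Bigl(-\int_0^T\dv c_{T-\tau}(Y_\tau)\,d\tau\Bigr)\in[e^{-C},e^{C}]
\]
with respect to the law of $Y$. In particular the marginals of $Y$ have bounded
densities.

Suppose first that $w$ is smooth, and define
\begin{align*}
M_\tau&=w(\hat X_\tau)-w(\hat X_0)-\int_0^\tau(S+A_{\tau'})w(\hat X_{\tau'})\,d\tau',\\
M^*_\tau&=w(\hat X_{T-\tau})-w(\hat X_T)
-\int_{T-\tau}^T(S-A_{\tau'})w(\hat X_{\tau'})\,d\tau' .
\end{align*}
The process $M$ is a martingale with bracket
$\int|\hat\sigma^\top\nabla w|^2$, so Doob's inequality gives
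$\|M\|_*\le C\|\nabla w\|_{L^2}$. The process $M^*$ is a functional of the
reversed path, and under the law of $Y$ it is a martingale with a bracket of the
same form. The bound on the density of the path law gives
$\|M^*\|_*\le C\|\nabla w\|_{L^2}$. Subtracting the two definitions removes
$Sw$:
\[
2\int_0^\tau A_{\tau'}w(\hat X_{\tau'})\,d\tau'
=2\bigl(w(\hat X_\tau)-w(\hat X_0)\bigr)-M_\tau+M^*_T-M^*_{T-\tau}.
\]
The term $c_\tau\cdot\nabla w$ contributes at most $C\|\nabla w\|_{L^2}$. This
proves \eqref{eq:fb}. For Lipschitz $w$, mollify and pass to the limit at fixed
$\gamma$, using $\hat p_\tau\le C$.

For the last claim, multiply the forward equation by $\hat p_\tau$ and
integrate:
\[
\frac{d}{d\tau}\|\hat p_\tau\|_{L^2}^2
=-\|\hat\sigma^\top\nabla\hat p_\tau\|_{L^2}^2-\int(\dv c_\tau)\hat p_\tau^2 .
\qedhere
\]
\end{proof}

From now on $\Theta\colon\R\to[0,1]$ is an even function of Gevrey class $2$,
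equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$.

\begin{lem}\label{lem:av}
Let $f(\varphi,I)$ be smooth and let $m(\tau)$ be Lipschitz. For all
$\gamma\in(0,1]$,
\[
\Bigl\|\int_0^\cdot m(\tau)(f-\bar f)(\hat X_\tau)\,d\tau\Bigr\|_*
\le C_{f,m}(\eps+\gamma)^{1/5}.
\]
\end{lem}

\begin{proof}
Integration by parts reduces the claim to $m=1$. Let $f_k(I)$ be the Fourier
coefficients of $f$, and put
\[
w=\sum_{k\ne0}\frac{1-\Theta(k\cdot\omega/\delta)}{\mathrm i\,k\cdot\omega}
\,f_ke^{\mathrm ik\cdot\varphi}.
\]
Then $\|w\|_{C^1}\le C\delta^{-2}$. By (A1), each set
$\{|k\cdot\omega|\le\delta\}$ has measure at most $C\delta$. Hence
$\|f-\bar f-\{w,h\}\|_{L^2}\le C\delta^{1/2}$. Also
$|Bw-\{w,h\}|\le C\eps\delta^{-2}$. Lemma~\ref{lem:fb} bounds the integral by
$C((\eps+\gamma)\delta^{-2}+\delta^{1/2})$. Take
$\delta=(\eps+\gamma)^{2/5}$.
\end{proof}

\subsection{The SDE Coupling Lemma}
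We also need a standard kind of estimate: two approximate solutions of one
martingale problem can be coupled closely.

\begin{lem}\label{lem:couple}
Let $\bar m(\tau,I)$ be bounded and Lipschitz. Let $\bar\Sigma(I)\succeq0$ be
bounded together with its first two derivatives. Let $Y$ be a continuous
adapted process in $\R^d$, and $M$ a continuous martingale with $M_0=0$ and
$|d\langle M\rangle/d\tau|\le C$. Suppose that, for some $\eta\in(0,1]$,
\[
\Bigl\|Y-Y_0-\int_0^\cdot\bar m(\tau,Y_\tau)\,d\tau-M\Bigr\|_*
+\Bigl\|\langle M\rangle-\int_0^\cdot\bar\Sigma(Y_\tau)\,d\tau\Bigr\|_*\le\eta .
\]
On an extension of the probability space there are independent standard
Gaussian vectors $\xi_j$, independent of the initial $\sigma$-field, with
$\|Y-\mathcal Y(Y_0,\xi)\|_*\le C\eta^{1/12}$. The map $\mathcal Y$ depends
only on $\bar m,\bar\Sigma,\eta,T$.
\end{lem}

\begin{proof}
Choose $\Delta\asymp\eta^{2/3}$ with $T/\Delta$ an integer. Put
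$\tau_j=j\Delta$ and $\Sigma_\Delta=\bar\Sigma+\Delta^{1/4}\mathrm{Id}$. The
root $\Sigma_\Delta^{1/2}$ is Lipschitz, with a constant that depends only on
the second derivatives of $\bar\Sigma$ \cite[Theorem~5.2.3]{SV}. The
hypotheses give $\|e_j\|_{L^2}\le C\Delta^{3/2}$ for
\[
e_j=\sup_{\tau_j\le\tau\le\tau_{j+1}}
\bigl|\langle M\rangle_\tau-\langle M\rangle_{\tau_j}
-(\tau-\tau_j)\bar\Sigma(Y_{\tau_j})\bigr| .
\]
On the $j$th interval put
$\Gamma_\tau=\Delta\,\Sigma_\Delta(Y_{\tau_j})-\langle M\rangle_\tau
+\langle M\rangle_{\tau_j}$. Let $\tau_j'$ be the first time at which
$\Gamma_\tau$ is singular, or $\tau_{j+1}$ if there is none. The event
$\tau_j'<\tau_{j+1}$ forces $e_j\ge\Delta^{5/4}$, so it has probability at most
$C\Delta^{1/2}$.

Take a new independent standard Gaussian vector $\xi_j'$, adjoin it to the
filtration at time $\tau_{j+1}$, and set
\[
G_j=M_{\tau_j'}-M_{\tau_j}+\Gamma_{\tau_j'}^{1/2}\xi_j' .
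\]
The process $\exp(\mathrm ik\cdot M+\frac12k^\top\langle M\rangle k)$ is a
bounded martingale. Hence, given the past at $\tau_j$, the vector $G_j$ is
centered Gaussian with covariance $\Delta\,\Sigma_\Delta(Y_{\tau_j})$. The
vectors $\xi_j=(\Delta\,\Sigma_\Delta(Y_{\tau_j}))^{-1/2}G_j$ therefore have
the required law.

The variables $M_{\tau_{j+1}}-M_{\tau_j}-G_j$ are martingale differences. Their
second moments are at most
\[
C\bigl(\Delta\,\mathbb P(\tau_j'<\tau_{j+1})+\Delta^{5/4}+\E e_j\bigr)
\le C\Delta^{5/4}.
\]
By Doob's inequality, $(Y_{\tau_j})$ satisfies the summed form of the recursion
\[
\mathcal Y_{j+1}=\mathcal Y_j+\int_{\tau_j}^{\tau_{j+1}}\bar m(\tau,\mathcal Y_j)\,d\tau
+\bigl(\Delta\,\Sigma_\Delta(\mathcal Y_j)\bigr)^{1/2}\xi_j,
\qquad\mathcal Y_0=Y_0,
\]
with an error whose maximum has $L^2$ norm $O(\Delta^{1/8})$. The inequalities
of Doob and Gronwall give
$\|\max_j|Y_{\tau_j}-\mathcal Y_j|\|_{L^2}\le C\Delta^{1/8}$. By a fourth moment
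bound for $M$, the largest oscillation of $Y$ on an interval has $L^2$ norm
$O(\Delta^{1/4})$. Take $\mathcal Y$ piecewise constant.
\end{proof}

\section{Stochastic Port-Hamiltonian Neural Networks}\label{sec:nn}
Following \cite{DEO}, an SPH-NN represents $\hat H$, $\hat\sigma$ and $\hat D$
by feedforward tanh networks and sets $\hat R=\hat D^\top\hat D$. We keep $J$
and $g$ fixed, as in the experiments of that paper.

\begin{lem}\label{lem:nn}
Let the state space be $\R^{2d}$, and let $R=D^\top D$ with $D$ smooth. If
$r_0$ is small enough, then $\eps$-accurate SPH-NNs exist for every $\eps>0$
and $s\ge1$.
\end{lem}

\begin{proof}
Tanh networks are dense in $C^2$ on compact sets \cite{HSW}, which handles $D$
and $\sigma$. A compact subset of $\R^{2d}$ has arbitrarily small polynomially
convex complex neighborhoods. By the Oka--Weil theorem, $H$ is a uniform limit
of polynomials on one of them. Polynomials are sums of multiples of powers
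$(k\cdot x)^n$. Choose $t_0$ with $\tanh^{(n)}(t_0)\ne0$. The $n$th difference
quotients of $t\mapsto\tanh(t_0+t\,k\cdot x)$ at $0$ are networks. They
converge to $\tanh^{(n)}(t_0)(k\cdot x)^n$ uniformly on bounded complex sets.
Cauchy's estimates finish the proof.
\end{proof}

The next proposition is the deterministic core of the paper.

\begin{prop}[Approximate actions]\label{prop:actions}
There are $a,b_0>0$, depending only on $d$ and $s$, with the following
property. For every $\eps$-accurate model and each action $I_i$ there is a
Lipschitz function $v$ such that
\begin{equation}\label{eq:actions}
\|v-I_i\|_\infty+\|\nabla(v-I_i)\|_{L^2}\le C\eps^{b_0},\qquad
\|Bv\|_\infty\le\exp(-2\eps^{-a}).
\end{equation}
If $d\le2$, one can arrange that $Bv=0$ almost everywhere.
\end{prop}

We take $i=1$, and first flatten $I_1$ across all resonances of order at most
$L$.

\begin{lem}\label{lem:flat}
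Let $d\ge2$, let $L$ be large, and put $\delta=L^{-d(d^2+2)}$. There is a
smooth function $F(I)$ near $\overline{\D'}$ such that
\begin{enumerate}
\item $\|F-I_1\|_\infty+\|\nabla(F-I_1)\|_{L^2}\le C/L$;
\item $k\cdot\nabla F(I)=0$ whenever $k\in\mathbb Z^d$, $|k|\le L$ and
$|k\cdot\omega(I)|\le\delta$;
\item $|\partial^\alpha F|\le C(C/\delta)^{|\alpha|}(\alpha!)^2$ for all
$\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V$ range over the nonzero subspaces of $\R^d$ spanned by integer vectors
of length at most $L$. There are at most $(3L)^{d^2}$ of them. Let $d_V(I)$ be
the length of the orthogonal projection of $\omega(I)$ on $V$. Then
\begin{equation}\label{eq:angle}
d_{V+V'}\le dL^d(d_V+d_{V'}).
\end{equation}
Indeed, $V+V'$ has a basis of integer vectors of length at most $L$, each lying
in $V$ or $V'$. Its Gram determinant is at least $1$, so the dual basis vectors
have length at most $L^{d-1}$.

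If $d_V(I)$ is small, then by strict convexity the restriction of $h$ to $I+V$
has a unique critical point $\pi_V(I)$ near $I$, and
$|\pi_V(I)-I|\le Cd_V(I)$. The map $\pi_V$ is smooth and constant along $V$.
Its derivative is the projection along $V$ that is orthogonal for
$\nabla^2h(\pi_V(I))$. Hence $|D\pi_V|\le C$, uniformly in $V$.

Put $\delta_n=L^{-(d+1-n)(d^2+2)}$ for $1\le n\le d$. Thus $\delta_1=\delta$
and $L^d\delta_n\ll\delta_{n+1}$. Start from $F_{d+1}=I_1$ and define, for
$n=d,\dots,1$,
\begin{equation}\label{eq:Fn}
F_n=F_{n+1}+\sum_{\dim V=n}\Theta\Bigl(\frac{d_V}{2^{n+1}\delta_n}\Bigr)
\bigl(F_{n+1}\circ\pi_V-F_{n+1}\bigr).
\end{equation}
Each step shrinks the domain by $O(\delta_d)$, which is harmless because
$\D'\Subset\D''$. We prove by descending induction that
\begin{equation}\label{eq:ind}
|\nabla F_n|\le C,\qquad
\nabla F_n\perp V\ \text{ on }\{d_V<2^n\delta_{\dim V}\}
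\ \text{ if }\dim V\ge n .
\end{equation}

Call an $n$-dimensional $V$ \textit{active} at $I$ if
$d_V(I)\le2^{n+1}\delta_n$. Only active subspaces contribute to \eqref{eq:Fn}.
Suppose that $V$ is active, that $V\subsetneq V^*$, and that
$d_{V^*}(I)<2^n\delta_{\dim V^*}$. The segment from $I$ to $\pi_V(I)$ is
parallel to $V^*$ and has length $O(\delta_n)$. It therefore stays in
$\{d_{V^*}<2^{n+1}\delta_{\dim V^*}\}$, and $F_{n+1}$ is constant on it. So the
term of $V$ vanishes at $I$. This has three consequences.

(a) If two distinct subspaces $V,V'$ are active, then $V^*=V+V'$ qualifies by
\eqref{eq:angle}, and both terms vanish. Hence at most one term is nonzero at
any point. Each term has gradient $O(1)$, because
$|F_{n+1}\circ\pi_V-F_{n+1}|\le C\delta_n$ on its support. Thus
$|\nabla F_n|\le C$.

(b) Let $\dim V'>n$ and $d_{V'}(I)<2^n\delta_{\dim V'}$. For any active $V$,
the space $V^*=V+V'$ qualifies: it either equals $V'$, or has larger dimension
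and \eqref{eq:angle} applies. So $F_n=F_{n+1}$ on this open set, and
\eqref{eq:ind} holds for $V'$.

(c) If $\dim V=n$, then (a) gives $F_n=F_{n+1}\circ\pi_V$ on
$\{d_V<2^n\delta_n\}$. This function is constant along $V$.

The induction is complete. We have $|F_1-I_1|\le C\delta_d$. Moreover
$F_1=I_1$ outside $\bigcup_V\{d_V\le2^{d+1}\delta_d\}$. Since $\omega$ is a
local diffeomorphism, this union has measure at most
$CL^{d^2}\delta_d=CL^{-2}$. Together with $|\nabla F_1|\le C$, this gives (1)
for $F_1$. Also $k\cdot\nabla F_1=0$ on $\{|k\cdot\omega|<2\delta|k|\}$ for
$0<|k|\le L$.

Let $F$ be the convolution of $F_1$ with an even mollifier of Gevrey class $2$
and radius $c\delta$. The convolution fixes $I_1$, so (1) is preserved. If $c$
is small, (2) holds. Item (3) follows by differentiating the mollifier.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:actions} for $d\ge3$]
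The norm $|\cdot|_s$ decreases with $s$, so we may assume $s\ge2$. After the
cutoff, $\hat H-h$ still has Gevrey norm $O(\eps)$, with a smaller $r_0$. Let
$N$ be a large integer, and let $P$ consist of the Fourier modes $|k|\le N$ of
$\hat H-h$. Gevrey decay of the Fourier coefficients gives
\begin{equation}\label{eq:tail}
\|\hat H-h-P\|_{C^1}\le C\exp(-cN^{1/s}).
\end{equation}
Take $F$ and $\delta$ from Lemma~\ref{lem:flat} with $L=N^2$.

\emph{Step 1: a formal normal form.} We use the Lie transform of Giorgilli and
Galgani \cite{GG}. Given functions $\chi_1,\dots,\chi_N$, put
$L_if=\{f,\chi_i\}$ and define
\[
E_0=\mathrm{Id},\qquad jE_j=\sum_{i=1}^jL_iE_{j-i},\qquad E=\sum_jz^jE_j .
\]
All series in the formal variable $z$ are taken modulo $z^{N+1}$. By the Jacobi
identity, $E\{f,f'\}$ and $\{Ef,Ef'\}$ both solve
$z\partial_zY=\sum_iz^iL_iY$. They have the same constant term, so they are
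equal.

We seek $\chi_j$ and $Z_j$ with $E(h+\sum_{j\ge1}z^jZ_j)=h+zP$. At order $j$
this reads
\begin{equation}\label{eq:hom}
Z_j-j^{-1}\omega\cdot\partial_\varphi\chi_j=Q_j .
\end{equation}
Here $Q_1=P$. For $j\ge2$, the function $Q_j$ is a sum, with coefficients in
$[-1,0]$, of the terms
\begin{equation}\label{eq:terms}
L_{i_1}\cdots L_{i_n}h,\qquad L_{i_1}\cdots L_{i_{n-1}}Z_{i_n},
\qquad n\ge2,\quad i_1+\dots+i_n=j .
\end{equation}
We solve \eqref{eq:hom} mode by mode:
\[
Z_{j,k}=\Theta(k\cdot\omega/\delta)\,Q_{j,k},\qquad
\chi_{j,k}=-j\,\frac{1-\Theta(k\cdot\omega/\delta)}{\mathrm i\,k\cdot\omega}\,Q_{j,k},
\]
where the quotient is $0$ when $k\cdot\omega=0$. By induction, only modes
$|k|\le jN\le L$ occur. Lemma~\ref{lem:flat}(2) gives $\{F,Z_j\}=0$, and
$\{F,h\}=0$ because both functions depend only on $I$. Hence $\{EF,h+zP\}=0$.
With $v_j=E_jF$ and $v=\sum_{j=0}^Nv_j$, we obtain
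\begin{equation}\label{eq:telescope}
\{v,h+P\}=\{v_N,P\}.
\end{equation}

\emph{Step 2: estimates.} For $\ell\le2N+2$ put
\[
\|f\|_{[\ell]}=\sum_{|\alpha|\le\ell}\frac{r^{|\alpha|}}{\alpha!}
\|\partial^\alpha f\|_\infty .
\]
This norm is submultiplicative, and projection on a Fourier mode does not
increase it. A first derivative satisfies
$\|\partial f\|_{[\ell-1]}\le(\ell/r)\|f\|_{[\ell]}$.

The number $\delta$ is a fixed negative power of $N$. Hence $h$, $F$, $P/\eps$
and the multipliers in the solution of \eqref{eq:hom} all satisfy
$|\partial^\alpha f|\le N^{\kappa_1(1+|\alpha|)}(\alpha!)^s$ for large $N$, with
$\kappa_1=\kappa_1(d,s)$. For the multipliers this is the chain rule in Gevrey
classes. Choose $r=N^{-\kappa_1-s}$. Since $\alpha!\le(2N+2)^{|\alpha|}$, all
these functions have norm at most $CN^{\kappa_1}$. There are at most $(3L)^d$
modes. We can therefore choose $A=N^{\kappa_2}\ge\max(N,1/r)$, with
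$\kappa_2=\kappa_2(d,s)$, such that for all these $\ell$
\begin{gather*}
\|h\|_{[\ell]},\ \|F\|_{[\ell]}\le A,\qquad\|P\|_{[\ell]}\le A\eps,\qquad
\|\chi_j\|_{[\ell]},\ \|Z_j\|_{[\ell]}\le A\|Q_j\|_{[\ell]},\\
\|\{f,f'\}\|_{[\ell-1]}\le A\|f\|_{[\ell]}\|f'\|_{[\ell]} .
\end{gather*}

Let $\ell_j=2N+2-2j$ and
$y_j=A\max(\|\chi_j\|_{[\ell_j]},\|Z_j\|_{[\ell_j]})$. In a term
\eqref{eq:terms}, each index satisfies $i\le j-n+1$. Thus
$\ell_i\ge\ell_j+2n-2\ge\ell_j+n$, which leaves enough derivatives for $n$
brackets. It follows that
\[
y_1\le A^3\eps,\qquad
y_j\le2A^3\sum_{n\ge2}\ \sum_{i_1+\dots+i_n=j}y_{i_1}\cdots y_{i_n}\quad(j\ge2).
\]
The inner sum has at most $A^{n-1}$ terms. Put $\lambda=A^9\eps$. Induction
gives $y_j\le A^{-6}\lambda^j$, because
$2A^3\sum_{n\ge2}A^{n-1-6n}\le A^{-6}$.

The function $v_j$ is a sum of terms $L_{i_1}\cdots L_{i_n}F$ with $n\ge1$ and
coefficients in $[0,1]$. At least $\ell_j+n-2\ge1$ derivatives remain, and the
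same count gives $\|v_j\|_{[1]}\le2A^{-5}\lambda^j$. Hence
$\|v_j\|_{C^1}\le\lambda^j$ for $1\le j\le N$.

Finally take $N=\lfloor\eps^{-1/(18\kappa_2)}\rfloor$, so that
$\lambda\le\eps^{1/2}$. Then $\|v-F\|_{C^1}\le2\eps^{1/2}$, and
Lemma~\ref{lem:flat}(1) gives the first bound in \eqref{eq:actions}. The
gradient of $v$ is at most a power of $N$. So \eqref{eq:tail} and
\eqref{eq:telescope} give $\|Bv\|_\infty\le C\exp(-cN^{1/s})$. The second bound
follows for any $a<1/(18\kappa_2s)$.
\end{proof}

For $d=2$ we use the following weak form of P\"oschel's KAM theorem
\cite{Po82}; see also \cite{BCF} for its formulation as a conjugacy.

\begin{quote}
Let $h$ be real analytic near a closed ball in $\R^2$ on which $\nabla h$ is a
nonvanishing diffeomorphism. Let $\D_0$ be a smaller concentric ball. There are
$\ell$ and $\kappa>0$, independent of $h$, with the following property. If $P$
is smooth, $\|P\|_{C^\ell}\le C\eps$ and $\eps$ is small, then there is an
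embedding $\Phi$ of $\T^2\times\D_0$ with
$\|\Phi-\mathrm{id}\|_{C^1}\le\eps^\kappa$. The torus $\Phi(\T^2\times\{I\})$
is invariant for $h+P$ whenever
$|k\cdot\omega(I)|\ge\eps^\kappa|\omega(I)|\,|k|^{-2}$ for all
$k\in\mathbb Z^2\setminus\{0\}$.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:actions} for $d\le2$]
By a partition of unity, it suffices to approximate a smooth function $f(I)$
with compact support in a small ball $\D_0$. If $d=1$, write $f=G(h)$ and take
$v=G(\hat H)$ on $\T\times\D_0$, extended by zero.

Let $d=2$ and, after relabeling, $\omega_2\ne0$ on $\D_0$. Put
$\rho=\omega_1/\omega_2$. By strict convexity, $\rho$ has nonzero derivative
along the level curves of $h$. Hence $f=G(h,\rho)$ with $G$ smooth and
compactly supported. The Diophantine condition above says that $\rho$ lies in a
closed set $\mathcal C$. The complement of $\mathcal C$ in $\rho(\D_0)$ has
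measure $O(\eps^\kappa)$. Fix $\rho_0\in\rho(\D_0)$ and put
\[
\chi(\rho)=\rho_0+\int_{\rho_0}^\rho\mathbf 1_{\mathcal C},\qquad
\hat\rho=\rho\circ I\circ\Phi^{-1},\qquad v=G\bigl(\hat H,\chi(\hat\rho)\bigr).
\]
For small $\eps$, the function $v$ has compact support in the image of $\Phi$,
and we extend it by zero. Almost everywhere,
$Bv=\partial_2G\,\mathbf 1_{\mathcal C}(\hat\rho)\,B\hat\rho$. This vanishes,
because a point with $\hat\rho\in\mathcal C$ lies on an invariant torus on
which $\hat\rho$ is constant.

We have $|v-f|\le C\eps^\kappa$. The gradient of $v-f$ is $O(\eps^\kappa)$
almost everywhere on $\{\hat\rho\in\mathcal C\}$. It is bounded on the
remaining set, which has measure $O(\eps^\kappa)$. Thus $b_0=\kappa/2$ works.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Mass-spring and Duffing oscillators}
For $d=1$, assumption (A1) holds on any annulus of periodic orbits of an
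analytic Hamiltonian. This covers the mass-spring and Duffing Hamiltonians of
\cite{DEO}, away from equilibria and separatrices. For any $d$, consider
\[
H=\sum_{i=1}^d\bigl(\tfrac12p_i^2+\tfrac12q_i^2+\tfrac14q_i^4\bigr).
\]
The frequency of each oscillator has positive derivative with respect to its
action, so (A1) holds where all $I_i>0$. The matrices $R,g,\sigma$ may couple
the oscillators arbitrarily. Weak elastic couplings are covered by
Remark~\ref{rem:near}.

\subsection{Two rotors with a learned interconnection matrix}
The theory in \cite{DEO} also allows a learned skew-symmetric $\hat J$. This
keeps the energy balance but can lose the long horizon.

\begin{prop}\label{prop:J}
There is a target with $d=2$ and, for every $\eps\in(0,1]$, a constant
skew-symmetric $\hat J$ with $\|\hat J-J\|=\eps$, such that the model with
$\hat J$ and exact $H,R,\sigma$ has $\Err_\gamma\ge c$ at $\gamma=\eps$.
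\end{prop}

\begin{proof}
On $\T^2\times\R^2$ let $e_1,e_2$ be the unit vectors in the action directions.
Take $h=|I|^2/2$, $R=e_1e_1^\top$, $g=\sigma=0$ and
$\hat J=J+\eps(e_1e_2^\top-e_2e_1^\top)$. Let $\D$ be a small ball around
$(1,1)$. At $\gamma=\eps$, the target obeys $dI/d\tau=(-I_1,0)$ and the model
obeys $dI/d\tau=(I_2-I_1,-I_1)$. These vector fields differ everywhere in $\D$
and do not depend on $\eps$.
\end{proof}

This model has drift error $O(\eps)$. Hence no bound in terms of the drift
error alone, such as one for a multilayer perceptron, can reach beyond times of
order $1/\eps$.

\section{Long-Horizon Approximation Theorem for SPHS}\label{sec:main}

\begin{thm}[Exponentially long rollouts]\label{thm:main}
Assume (A1) and (A2). There are $a,b>0$, depending only on $d$ and $s$, and
$C,\eps_0>0$, such that every $\eps$-accurate model with $\eps\le\eps_0$
satisfies
\[
\Err_\gamma\le C(\eps+\gamma)^b
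\qquad\text{for all }\gamma\in[\exp(-\eps^{-a}),1].
\]
If $d\le2$, the bound holds for all $\gamma\in(0,1]$.
\end{thm}

\begin{proof}
We work with the cut-off processes. By It\^o's formula,
\[
I(\hat X_\tau)=I(\hat X_0)+\frac1\gamma\int_0^\tau BI(\hat X_{\tau'})\,d\tau'
+\int_0^\tau\hat{\mathcal L}_{\tau'}I(\hat X_{\tau'})\,d\tau'+M_\tau .
\]
The first integral is the accumulated effect of the Hamiltonian error. Its
integrand, with the factor $1/\gamma$, can have size $\eps/\gamma$. Take $v$
from Proposition~\ref{prop:actions} and write $BI_i=Bv+B(I_i-v)$.
Lemma~\ref{lem:fb}, applied to $w=I_i-v$, gives
\[
\Bigl\|\frac1\gamma\int_0^\cdot BI_i(\hat X_\tau)\,d\tau\Bigr\|_*
\le\frac T\gamma\|Bv\|_\infty+C\eps^{b_0}\le C\eps^{b_0}
\]
in the stated range of $\gamma$.

Let $\Sigma$ be the action block of $\sigma\sigma^\top$, and let
$\bar m(\tau,\cdot)$ be the angular average of $\mathcal L_\tau I$. We have
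$\hat{\mathcal L}_\tau I=\mathcal L_\tau I+O(\eps)$ and
$d\langle M\rangle/d\tau=\Sigma(\hat X_\tau)+O(\eps)$. The function
$\mathcal L_\tau I$ is affine in the Lipschitz input $u_\tau$, so
Lemma~\ref{lem:av} applies to it and to $\Sigma$. Thus $Y=I(\hat X)$ satisfies
the hypotheses of Lemma~\ref{lem:couple} with $\bar m$, $\bar\Sigma$ and
\[
\eta=C\bigl(\eps^{b_0}+(\eps+\gamma)^{1/5}\bigr).
\]
We may assume $\eta\le1$, since the actions are bounded.

The same holds for $I(X)$, with the same $\bar m,\bar\Sigma,\eta$. We obtain
Gaussian sequences $\xi$ and $\hat\xi$ such that $(X_0,\xi)$ and
$(\hat X_0,\hat\xi)$ have the same law. Glue the two probability spaces along
these variables. Both action processes are then within $C\eta^{1/12}$ of the
same process $\mathcal Y(I(X_0),\xi)$. Removing the cutoff changes nothing
before $\tau_{\mathcal K}$. The theorem follows with
$b=\min(b_0,1/5)/12$.
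\end{proof}

\begin{cor}[Uniformity in the damping]\label{cor:uniform}
For every $\delta>0$ there is $\eps_1>0$ such that each $\eps$-accurate model
with $\eps\le\eps_1$ has $\Err_\gamma\le\delta$ for all
$\gamma\in[\exp(-\eps^{-a}),1]$. If $d\le2$, this holds for all
$\gamma\in(0,1]$. In that case, under the hypotheses of Lemma~\ref{lem:nn}, a
single SPH-NN serves all the horizons $T/\gamma$.
\end{cor}

\begin{proof}
Choose $\gamma_0\le\eps_0$ with $C(2\gamma_0)^b\le\delta$.
Theorem~\ref{thm:main} covers $\eps,\gamma\le\gamma_0$. For
$\gamma\ge\gamma_0$, the coefficients of \eqref{eq:sphs} are uniformly
Lipschitz. Driving both systems by the same Brownian motion, Gronwall's
inequality gives $\Err_\gamma\le C_{\gamma_0}\eps$, as in \cite{DEO}.
\end{proof}

\begin{cor}[Energy balance]
Under the coupling of Theorem~\ref{thm:main}, the following quantities differ
between target and model by at most $C(\eps+\gamma)^b$, in the norm
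$\|\cdot\|_*$ stopped at $\tau_{\mathcal K}$: the stored energy, each of the
three integrals in \eqref{eq:balance}, and $\int_0^\tau f(X_{\tau'})\,d\tau'$
for any fixed smooth observable $f$.
\end{cor}

\begin{proof}
We have $|H(X)-\hat H(\hat X)|\le C|I(X)-I(\hat X)|+\eps$. The integrands of
the model differ from those of the target by $O(\eps)$. Lemma~\ref{lem:av}
replaces them by their angular averages, which are Lipschitz in $I$.
\end{proof}

\begin{rem}\label{rem:near}
The proof compares any two $\eps$-accurate models. So the true system need only
be within $\eps$ of an integrable one. In terms of the physical horizon
$t=T/\gamma$ and a fixed tolerance, an error $\eps$ of order $(\log t)^{-1/a}$
is sufficient. In Proposition~\ref{prop:J}, an error of order $1/t$ is not.
\end{rem}

We now show that the restriction on $\gamma$ has the right form for $d\ge3$.
The example uses Arnold's mechanism of transport along a resonance \cite{Ar}.
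The use of Gevrey bump functions and a degenerate pendulum to make it explicit
is inspired by \cite{MS,LMS}.

\begin{thm}[The horizon is at most exponential]\label{thm:sharp}
Let $d\ge3$, $s>1$ and $a'>1/(2(s-1))$. There is a target satisfying (A1) and
(A2) such that, for every small $\eps$, some $\eps$-accurate model has
\[
\Err_\gamma\ge c\qquad\text{for all }0<\gamma\le\exp(-\eps^{-a'}).
\]
\end{thm}

\begin{proof}
\emph{Step 1: the target.} On $\T^d\times\R^d$ take $h=|I|^2/2$. Write
$\varphi=(x,\varphi')$ and $I=(y,I')$, with scalars $x,y$. Let the action
domains be small balls around a point $I^*=(0,I_*')$ with $I_*'\ne0$. Since
$d\ge3$, there is a skew matrix $\Omega$ with $\Omega I_*'\ne0$. Choose
$s'\in(1,s)$ and $a''$ with $1/(2(s-s'))<a''<a'$. All bump functions below have
Gevrey class $s'$.

Let $\Xi(I)$ have compact support in $\D$ and equal $1$ on a neighborhood
$\mathcal U$ of $I^*$. Take $R=g=0$ and $\sigma=\sigma_0\Xi\,\mathrm{Id}$, with
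$\sigma_0>0$. Fix four nonnegative bump functions:
\begin{itemize}
\item $f_1(x)$ and $f_2(y)$, supported in $(1,2)$ and of integral $1$;
\item $f_3$ on $\T^{d-1}$, radial, supported in the open unit ball and of mean
$1$;
\item $f_4(I')$, supported very near $I_*'$, with
$f_5=(\Omega I')\cdot\nabla f_4\not\equiv0$.
\end{itemize}
Put $f_{2,w}(y)=w^{-1}f_2(y/w)$. For a family of densities $p_\tau$ define
\[
\Lambda(p)=\int_0^T\!\!\int f_1(x)f_5(I')\,p_\tau|_{y=0}\,dx\,d\varphi'\,dI'\,d\tau .
\]
Choose a smooth initial density that depends only on $I$, has compact support
in $\mathcal U$, and makes the inner integral nonzero. The density $p_\tau$ of
the target is then independent of $\varphi$ and $\gamma$. Fix $\sigma_0$ so
small that $\Lambda(p)\ne0$.

\emph{Step 2: the model.} Let $U\colon\T\to[0,1]$ vanish on $[0,\pi]$ and equal
$1$ on $[4,5]$. Put $\mu=c\eps$ and $\nu=\exp(-\eps^{-a''})$. On
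$\{4\le x\le5,\ y>0\}$, the variables
\[
t=(x-4)/y,\qquad\mathcal E=h-\mu,\qquad\vartheta=\varphi'-tI',\qquad I'
\]
are canonical, since
$dx\wedge dy+d\varphi'\wedge dI'=dt\wedge d\mathcal E+d\vartheta\wedge dI'$.
Define there
\[
\Pi=-\beta_1(t)\,\beta_2\Bigl(\frac{y^2}{2\mu}-1\Bigr)\,
\beta_3(\vartheta)\,(\Omega I')\cdot\vartheta ,
\]
and extend $\Pi$ by zero. Here $\beta_1$ is supported in $(0,1)$ and has
integral $1$. The function $\beta_2$ equals $1$ near $0$ and is supported in
$(-\frac12,\frac12)$. The function $\beta_3$ equals $1$ for $|\vartheta|\le1$
and vanishes for $|\vartheta|\ge2$. The model has exact $R,\sigma$ and
\[
\hat H=h+\Xi\,(-\mu U+\nu\Pi).
\]
Now $\Pi$ is a fixed Gevrey function of
$((x-4)/\sqrt\mu,\,y/\sqrt\mu,\,\varphi',I')$. Therefore
\[
|\Xi\Pi|_s\le C\sup_j(C\mu^{-1/2})^j(j!)^{s'-s}
\le\exp\bigl(C\mu^{-1/(2(s-s'))}\bigr),
\]
and the model is $\eps$-accurate for small $\eps$. Neither process leaves
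$\mathcal K$.

Put $w=\nu^4$, and lift $x$ to $\R$. A \textit{passage} is an orbit of $\hat H$
from $x=0$ to $x=3\pi$ with the following labels: initial speed
$y_0\in(w,2w)$, initial action $I_0'\in\operatorname{supp}f_4$, and phase
$\vartheta_0$ at $x=4$ with $|\vartheta_0|<1$. Outside the support of $\Pi$, it
conserves $I'$ and $y^2/2-\mu U(x)$. For $0\le t\le1$ it stays where
$\beta_2=\beta_3=1$, because $w,\nu\ll\mu$. There it obeys
\[
\dot t=1,\qquad\dot I'=\nu\beta_1(t)\Omega I',\qquad
\dot\vartheta=\nu\beta_1(t)\Omega\vartheta .
\]
So both $I'$ and $\vartheta$ are rotated by $e^{\nu\Omega}$. Since $|I'|$ and
$\hat H$ are conserved, the passage reaches $x=2\pi$ with speed $y_0$ again.

\emph{Step 3: a test function.} On each passage put
\[
\psi=\frac{f_{2,w}(y_0)}{y_0}\,f_3(\vartheta_0)f_4(I_0')
\int_0^x\bigl(f_1(x')-f_1(x'-2\pi)\bigr)\,dx' .
\]
Set $\psi=0$ elsewhere, and sum its $2\pi$-translates in $x$ to return to the
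torus. Transit times are integrals of $(y_0^2+2\mu U)^{-1/2}$ with $y_0\ge w$.
Hence the labels, as functions of the current point, have derivatives
$O(w^{-3})$, and $\|\psi\|_{C^1}\le w^{-6}$. The labels are constant along
orbits and $f_3$ is radial, so
\[
B\psi=f_1(x)f_{2,w}(y)\Bigl[f_3(\varphi'-t^-I')f_4(I')
-f_3(\varphi'-t^+I')f_4(e^{-\nu\Omega}I')\Bigr].
\]
Here $-t^-(x,y)$ is the time until the next crossing of $x=4$, and $t^+(x,y)$
is the time since the last one.

Both times are monotone in $y$. Each includes a stretch of length at least $1$
on which $U=0$, so $|\partial_yt^\pm|\ge cw^{-2}$. The image of $f_{2,w}\,dy$
under $y\mapsto t^\pm$ thus has a probability density bounded by $Cw$. By
Plancherel's theorem, its Fourier transform has squared $L^2$ norm $O(w)$.
Expand $f_3$ in a Fourier series and evaluate this transform at $k\cdot I'$ for
each $k\ne0$. Uniformly in $x\in(1,2)$, we get
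\begin{equation}\label{eq:mix}
\Bigl\|\int f_{2,w}(y)f_3(\varphi'-t^\pm I')\,dy-1\Bigr\|_{L^2(d\varphi'dI')}
\le C\sqrt w ,
\end{equation}
where $I'$ ranges over a bounded set.

By Lemma~\ref{lem:fb}, $\hat p$ is bounded in
$L^2(0,T;H^1(\T^d\times\mathcal U))$. Replacing it on $w<y<2w$ by its trace at
$y=0$ therefore costs $O(\sqrt w)$. Using \eqref{eq:mix} and
$f_4-f_4\circ e^{-\nu\Omega}=\nu f_5+O(\nu^2)$, we find
\[
\E\int_0^TB\psi(\hat X_\tau)\,d\tau=\nu\Lambda(\hat p)+O(\nu^2).
\]
By \eqref{eq:fb}, the left side is $O(\gamma w^{-6})=O(\gamma\nu^{-24})$. For
small $\eps$ we have $\gamma\le\nu^{26}$, and so $\Lambda(\hat p)=O(\nu)$.

\emph{Step 4: conclusion.} For a fixed small $w_0$ put
$f=f_1f_{2,w_0}f_5$. The same trace estimate gives
\[
\E\int_0^Tf(X_\tau)\,d\tau=\Lambda(p)+O(\sqrt{w_0}),\qquad
\E\int_0^Tf(\hat X_\tau)\,d\tau=O(\nu+\sqrt{w_0}).
\]
Choose $w_0$, independently of $\eps$ and $\gamma$, so that these differ by at
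least $|\Lambda(p)|/2$ for small $\eps$. Lemma~\ref{lem:av} holds for all
$\gamma$, and replaces $f$ by the Lipschitz function $\bar f(I)$ at a cost
$o(1)$. Hence $T\operatorname{Lip}(\bar f)\Err_\gamma\ge|\Lambda(p)|/4$.
\end{proof}

\section{Discussion}\label{sec:discussion}\label{sec:disc}
The results separate two roles of the port-Hamiltonian form. Skew symmetry of
$J$ gives the energy balance. Exactness of $J$ makes the fast error
Hamiltonian, and this gives the long horizon. It is therefore worth fixing $J$
whenever it is known.

There are several limitations. The target must be integrable or nearly so, and
convex in the actions when $d\ge2$. The initial state must have a density. The
Hamiltonian error is measured in a stronger norm than the $C^2$ norm of
\cite{DEO}. Tanh networks can reach any accuracy in this norm, but we do not
prove that training does so. The exponents $a$ and $b$ have not been optimized,
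and $a$ does not match the exponent $a'$ of Theorem~\ref{thm:sharp}. That
theorem uses bump functions, so it does not cover analytic errors.

\section{Conclusion}\label{sec:conc}
For weakly damped, nearly integrable convex systems, an SPH-NN with exact
interconnection matrix and error $\eps$ predicts the actions and the energy
balance up to times of order $\exp(\eps^{-a})$. With at most two degrees of
freedom it does so over the whole damping time, however long. An unstructured
model of the same accuracy can fail at time $1/\eps$. For this class of open
stochastic systems, the long-horizon advantage of Hamiltonian structure is thus
exponential.

\end{document}
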